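# Tight Local Iteration Bounds for Maximum-Gain and Second Order Working Set Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum-gain (MG) selection trains a support vector machine by searching for the best working pair in only two kernel rows, those left over from the previous iteration. We determine the cost of this restriction near a non-degenerate optimum whose $n$ free support vectors are affinely independent in feature space. Let $\Delta$ be the ratio of their largest to their smallest distance. Fix $n$ and a sufficiently small lower bound on the rate guaranteed by the greedy search over all pairs. As $\Delta$ grows, the worst-case number of iterations needed to halve the objective gap is $\Theta((\log\Delta)^{\lfloor (n-3)/2\rfloor})$ for MG and $\Theta((\log\Delta)^{n-3})$ for the second order rule of LIBSVM. Searching the $r\ge3$ most recent rows gives the exponent $\lfloor (n-r)/2\rfloor$, and searching LIBSVM's row as well does not lower it. The lower bounds use Gaussian kernels and specially chosen starting points. They also give problems on which MG needs exponentially many iterations in $n$, while the greedy search needs polynomially many.

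**Keywords:** working set selection, sequential minimal optimization, support vector machines, kernel cache, lower bounds

## 1. Introduction

Sequential minimal optimization (SMO; Platt, 1999) trains a support vector machine (SVM) by optimizing two dual variables at a time. Finding the pair of largest gain requires the whole kernel matrix, so practical rules inspect only a few rows. Fan et al. (2005) use the row of a most violating variable. Glasmachers and Igel (2006) use the two rows of the previous working set, which are already cached.

Glasmachers and Igel prove that a safeguarded version of their rule converges, and they study its speed experimentally. Their work raises three questions. How much is lost against the search over all pairs? How much is recovered by searching more cached rows? Does a combination with the rule of Fan et al. do better?

We answer these questions for the worst case in the final phase of the optimization, where the box constraints no longer interfere. The matching bounds also show that index reuse has an advantage unrelated to kernel evaluations: its worst-case exponent is at most half that of the rule of Fan et al.

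### 1.1 The Training Problem

We identify the training examples with their feature vectors $x_1,\dots,x_\ell$. For labels $y_i=\pm1$ and $w(\alpha)=\sum_i y_i\alpha_ix_i$, the dual problem is

$$\text{maximize } f(\alpha)=\sum_i\alpha_i-\tfrac12\|w(\alpha)\|^2\quad\text{subject to}\quad \sum_i y_i\alpha_i=0,\quad 0\le\alpha_i\le C .$$

An iteration maximizes $f$ over two variables. Its *gain* is the increase of $f$. The *gap* is $f(\alpha^*)-f(\alpha)$ for an optimum $\alpha^*$. We call $y_i\,\partial f/\partial\alpha_i$ the *signed gradient*. Throughout, arithmetic is exact and a run stops only at an optimum.

### 1.2 Selection Rules

The *greedy policy* selects a pair of maximum gain. The *LIBSVM-2.8 rule* of Fan et al. first takes an index of largest signed gradient among those for which $y_i\alpha_i$ can increase. It then takes the violating partner of largest gain, computed without the box constraints.

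For $r\ge2$, let the *cache* consist of the $r$ most recently used indices.

> **One iteration of MG$_r$ and MG$_r^+$**
>
> 1. Let $R$ be the cache.
> 2. (MG$_r^+$ only.) Optionally add to $R$ indices belonging to most violating pairs.
> 3. Select a pair of maximum gain among the pairs that meet $R$.

MG$_2$ is the MG algorithm of Glasmachers and Igel, and MG$_r$ is their variant with more rows. The class MG$_r^+$ includes MG$_r$ and the combination that also searches LIBSVM's row. Their hybrid algorithm HMG differs from MG only when both previous variables are within $\eta C$ of a bound. All our results hold for arbitrary tie-breaking.

### 1.3 Related Results

Fan et al. (2005) and Chen et al. (2006) prove linear convergence of second order selection near a non-degenerate optimum. They compare the selected pair with the most violating one, which costs a power of the ratio between the largest and smallest pair curvature. List and Simon (2007) give polynomial bounds for rate certifying selection, and List and Simon (2009) give rates for approximate steepest descent. Nutini et al. (2015) study curvature-aware greedy coordinate selection, and Ramesh et al. (2023) study greedy pair updates.

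Comparing single steps in our setting loses a factor of order $\Delta^2$ against the greedy guarantee; see (2) below. We know of no earlier bound that is polylogarithmic in $\Delta$ for either rule, and of no matching lower bounds.

We use the Lipschitz extension of McShane (1934) and the description of Euclidean distance matrices by Schoenberg (1935). The induction in Lemma 7 adapts an idea of Amemiya and Ando (1965), who cut a product of contractions where a new factor first appears. Lower bounds in which each level restarts the level below go back to Klee and Minty (1972).

## 2. The Price of Searching Few Rows

### 2.1 The Final Phase

Let $\alpha^*$ be an optimum with $n\ge3$ free variables, and let $X$ be the set of their feature vectors. We make two assumptions.

- The set $X$ is affinely independent. This always holds for a Gaussian kernel and distinct inputs.
- The optimum is *non-degenerate*: the optimality conditions are strict for all variables at a bound.

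Write $U(X)=\operatorname{span}\{x-x':x,x'\in X\}$. If a feasible $\alpha$ agrees with $\alpha^*$ on the bounded variables, its *error* $e=w(\alpha^*)-w(\alpha)$ lies in $U(X)$, and its gap is $\|e\|^2/2$. Up to a common constant, the signed gradient at $x\in X$ is $g(x)=\langle e,x\rangle$.

The *final phase* consists of these points $\alpha$ with $\|e\|$ below a sufficiently small threshold. It is invariant because the gap never increases. In it, no step is clipped and no bounded variable belongs to a violating pair. The most violating pairs consist of a maximizer and a minimizer of $g$ on $X$. If the free coordinates of $\alpha^*$ lie in $(\eta C,(1-\eta)C)$, then HMG coincides with MG there.

We assume that the cache holds $r$ free indices. For MG this is automatic after one step. A *state* consists of the error and the cache, ordered by recency.

### 2.2 Slopes and Gains

Define the *slope* of a pair by

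$$s(x,x')=\frac{|g(x)-g(x')|}{\|x-x'\|}.$$

A step on this pair removes from $e$ its component along $x-x'$. It moves $e$ by $s(x,x')$, which we call the *length* of the step. It decreases $\|e\|^2$ by $s(x,x')^2$, so maximizing the gain means maximizing the slope.

The *greedy constant* of $X$ is the largest $\rho$ such that

$$\max_{x\ne x'}s(x,x')\ge\rho\|e\|\qquad\text{for all }e\in U(X). \tag{1}$$

The greedy policy thus reduces the gap to a fraction $\varepsilon$ within $\lceil\rho^{-2}\ln(1/\varepsilon)\rceil$ iterations.

The *aspect ratio* $\Delta$ is the largest distance in $X$ divided by the smallest. Every value of $g$ differs from an extreme value by at least half the range of $g$. Each of our rules maximizes the slope over at least one full row, so

$$\text{every step has length at least }\ \frac{\rho\|e\|}{2\Delta}. \tag{2}$$

This gives $O(\Delta^2\rho^{-2}\log(1/\varepsilon))$ iterations. For fixed $n$ and $\rho$, the true dependence on $\Delta$ is much weaker, and it distinguishes the rules.

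### 2.3 Main Results

**Theorem 1** *Consider the final phase under the assumptions of Section 2.1, with $2\le r\le n$. Put*

$$E=\left\lfloor\frac{n-\max\{r,3\}}2\right\rfloor\ \text{ for MG}_r\text{ and MG}_r^+,\qquad E=n-3\ \text{ for LIBSVM-2.8}.$$

*(i) Suppose the greedy constant is at least $\rho$ and the aspect ratio is at most $\Delta$. For $0<\varepsilon\le1/2$, every run reduces the gap to a fraction $\varepsilon$ within*

$$c_1(n,\rho)\,(\log 2\Delta)^E\log(1/\varepsilon)$$

*iterations.*

*(ii) Suppose $E\ge1$. There is $c_2=c_2(n)>0$ such that, for every sufficiently large $\Delta$, some problem has a starting state in its final phase from which every run needs at least*

$$c_2\,(\log\Delta)^E\log(1/\varepsilon)$$

*iterations, for all $\varepsilon\in[\Delta^{-c_2},1/2]$. The problem has a Gaussian kernel, $n+1$ examples, $C=1$, aspect ratio at most $\Delta$, and greedy constant at least $n^{-A}$ for an absolute constant $A$.*

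Thus a third cached row leaves the exponent unchanged, and every two further rows lower it by one. The same construction gives an exponential bound when $n$ grows.

**Theorem 2** *For $n\ge6$ and $2\le r\le n/2$, there is a Gaussian kernel problem with $n+1$ examples and $\log\Delta=O(n\log n)$ with the following properties. From every point of its final phase, the greedy policy halves the gap in $n^{O(1)}$ iterations. From a suitable state in that phase, every run of MG$_r$ or MG$_r^+$ needs more than $2^{\lfloor n/4\rfloor}$ iterations to do so.*

The lower bounds for $r=2$ also hold for HMG with any $\eta<1/n$. Both theorems are proved in Section 3.

### 2.4 Affinely Dependent Examples

Without affine independence, the bound obtained from (2) is already of the right order in $\Delta$.

**Proposition 3** *For $0<\delta\le1/4$, there are five points with greedy constant at least $1/2$ and aspect ratio at most $4/\delta$ on which unclipped MG, from a suitable state, needs at least $\ln(1/\varepsilon)/(8\delta^2)$ iterations to reduce the gap to a fraction $\varepsilon$.*

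**Proof** Take
$$(-1,0,0),\quad(1,0,0),\quad(0,\delta,0),\quad(0,0,3),\quad(0,\delta,3).$$
If all slopes are at most $s$, then $|e_1|,|e_2|\le s$ and $|e_1+3e_3|\le\sqrt{10}\,s$. Hence $\|e\|\le2s$.

Start from $e=(0,1,0)$ with the first two points cached. While $e_3=0$, the values of $g$ at the last two points lie within its range on the first three. The last two points are at distance at least 3 from the first three, which have diameter 2. So MG only selects edges of the triangle formed by the first three points, and $e_3$ stays zero.

The lines of these edges meet at angles at most $2\delta$, and $e$ is always orthogonal to one of them. Each step therefore leaves at least a fraction $1-4\delta^2\ge\exp(-8\delta^2)$ of the gap. ■

## 3. Proofs of the Iteration Bounds

After some preparations we prove the upper bounds, and then we construct the two families of examples. Every run of MG$_r$ is a run of MG$_r^+$, so it suffices to treat the latter.

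### 3.1 Prerequisites

Suppose that a segment of a run uses only points of $S\subset X$ and, for MG$_r^+$, starts with its cache in $S$. Then the orthogonal projection of $e$ onto $U(S)$ follows a run of the same rule on $S$. Indeed, slopes within $S$ are unchanged by this projection, and a point of $S$ that is extreme for $g$ on $X$ is extreme on $S$. We call the segment a *run on $S$*.

The next lemma is where the upper bounds use affine independence.

**Lemma 4** *If $X$ is affinely independent and satisfies (1), then every subset $S$ with at least two points satisfies (1) with the same $\rho$.*

**Proof** Let $e\in U(S)$ have largest slope $s$ on $S$. The function
$$G(x)=\min_{p\in S}\big(\langle e,p\rangle+s\|x-p\|\big)$$
is $s$-Lipschitz and agrees with $\langle e,\cdot\rangle$ on $S$. By affine independence, some $e'\in U(X)$ satisfies $\langle e',x-x'\rangle=G(x)-G(x')$ for all $x,x'\in X$. Its projection onto $U(S)$ is $e$. Therefore $\rho\|e\|\le\rho\|e'\|\le s$. ■

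For the lower bounds, it is enough to construct point sets and errors.

**Lemma 5** *Every affinely independent set $X$ of $n\ge3$ points is similar to the set of free feature vectors of a non-degenerate Gaussian kernel problem with $n+1$ examples and $C=1$. The free variables equal $1/n$ at the optimum. Every $e\in U(X)$, suitably scaled, occurs in the final phase.*

**Proof** Add a point $x_0$ obtained from the centroid of $X$ by a unit displacement orthogonal to $U(X)$. Put $\kappa_{ij}=1-\tau\|x_i-x_j\|^2/2$. As $\tau\downarrow0$,
$$-(2/\tau)\ln\kappa_{ij}\to\|x_i-x_j\|^2 .$$
A symmetric matrix with zero diagonal is the squared distance matrix of an affinely independent set exactly when it is negative definite on the vectors with coordinate sum zero (Schoenberg, 1935). This is an open condition. Hence $(\kappa_{ij})$ is a Gaussian kernel matrix for small $\tau$. Its squared feature distances are $\tau\|x_i-x_j\|^2$.

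Label $x_0$ positive and all other points negative. Set $\alpha_0^*=1$ and $\alpha_i^*=1/n$ for $i\ge1$. The signed gradients of the negative examples coincide, and that of $x_0$ exceeds them by $2-\tau>0$. So $\alpha^*$ is a non-degenerate optimum. Every sufficiently small error corresponds to a feasible change of the free variables. ■

The selected pairs and the relative gaps do not depend on the scale of $X$ or of $e$.

### 3.2 Upper Bounds

The two exponents differ for the following reason. As long as only short steps are taken, a steep pair keeps one of its points out of a LIBSVM-2.8 run, but it keeps both of its points out of an MG run.

**Lemma 6** *Let $g(a)>g(b)$ in the current state. The next step has length at least $s(a,b)$ in each of these cases:*

1. *The rule is MG$_r^+$, and $a$ or $b$ is cached.*
2. *The rule is LIBSVM-2.8, and the step uses $a$.*

**Proof** In the first case $\{a,b\}$ is a candidate. The same holds in the second case if $a$ is the first index selected. Otherwise $a$ is the best partner of a maximizer $p$ of $g$. With $s=s(p,a)$,
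$$g(p)-g(b)\le s\|p-b\|\le s\|p-a\|+s\|a-b\|=g(p)-g(a)+s\|a-b\|.$$
Thus $s(a,b)\le s$. ■

**Lemma 7** *Put $D_n=(6/\rho)^n$. Consider a run $e_0,\dots,e_t$, $t\ge1$, on $n$ affinely independent points satisfying (1). Suppose all its steps have length at most $\sigma>0$.*

*(i) We have $\|e_t-e_0\|\le D_n\sigma$.*

*(ii) If $\|e_0\|\ge D_n\sigma/2$, then the first $t-1$ steps form a run on a set of $n-2$ points for MG$_r^+$, and of $n-1$ points for LIBSVM-2.8.*

**Proof** We use induction on $n$, which Lemma 4 permits. Sets with fewer than two points admit no steps.

Assume $\|e_0\|\ge D_n\sigma/2$. Let $\{a,b\}$ be a steepest pair for $e_0$, with $g(a)>g(b)$. Its slope is at least $3D_{n-1}\sigma$.

Suppose there is a first time $j\le t-1$ at which $a$ or $b$ is cached (for MG$_r^+$), or at which $a$ is about to be used (for LIBSVM-2.8). The steps leading to $e_j$, except possibly the last, form a run on a proper subset. By induction,
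$$\|e_j-e_0\|\le(D_{n-1}+1)\sigma .$$
At time $j$ we therefore still have $g(a)>g(b)$, and $s(a,b)\ge(2D_{n-1}-1)\sigma>\sigma$. This contradicts Lemma 6 and proves (ii).

Under the same assumption, (ii) and induction give $\|e_t-e_0\|\le(D_{n-1}+1)\sigma\le D_n\sigma$. If the assumption fails, then $\|e_t-e_0\|\le2\|e_0\|<D_n\sigma$. ■

**Proof of Theorem 1(i)** Fix the rule, $\rho$ and $\Delta$. Let $H_n$ be the worst-case number of steps needed to halve the gap on $n$ points. It is finite by (2). Put $n'=n-2$ for MG$_r^+$ and $n'=n-1$ for LIBSVM-2.8, and let $N=\lceil2\log_2(4\Delta/\rho)\rceil$.

If $n\le r+1$, then MG$_r^+$ is the greedy policy and $H_n\le\lceil\rho^{-2}\rceil$. In all other cases, consider $NH_{n'}+2$ consecutive steps starting from $e_0$. Suppose they do not halve the gap and all have length at most $\|e_0\|/D_n$.

By Lemma 7, all but the last form a run on a set $S$ of $n'$ points. After $NH_{n'}$ steps, the projection of the error onto $U(S)$ has norm at most
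$$2^{-N/2}\|e_0\|\le\frac{\rho\|e_0\|}{4\Delta}.$$
The next step lies in $S$ and is no longer than this. Since $\|e\|>\|e_0\|/\sqrt2$, this contradicts (2).

Every such block of steps therefore multiplies the gap by at most $1-D_n^{-2}$, and
$$H_n\le\lceil D_n^2\rceil\,(NH_{n'}+2). \tag{3}$$
If $n'=2$, blocks of three steps suffice, because the same pair is never selected twice in succession. In that case $H_n\le3\lceil D_n^2\rceil$.

So the following are bounded independently of $\Delta$: $H_3$ for LIBSVM-2.8, $H_3$ and $H_4$ for MG$_2^+$, and $H_r$ and $H_{r+1}$ for MG$_r^+$. Iterating (3) gives $H_n=O_{n,\rho}(N^E)$. It remains to halve the gap $\lceil\log_2(1/\varepsilon)\rceil$ times. ■

### 3.3 A Slow Example for LIBSVM-2.8

**Lemma 8** *Let $n\ge4$ and $L\ge1$ be integers. There are $n$ affinely independent points with greedy constant at least $n^{-2}$ and $\log\Delta=O(nL)$, and a starting error, such that for every $j\ge0$ LIBSVM-2.8 leaves more than a fraction $4^{-j}/2$ of the gap after $(j+1)L^{n-3}$ steps.*

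**Proof** Let $v_1,\dots,v_{n-1}$ be orthonormal, let $v_0=0$, and put $\Lambda=2^{L+1}+1$. The points are $0$ and
$$x_k=\Lambda^{-k}(v_k-v_{k-1}),\qquad 1\le k\le n-1 .$$
Their aspect ratio is at most $3\Lambda^{n-1}$. Write $\phi_k=\langle e,v_k\rangle$. If all slopes are at most $s$, then $|\phi_k-\phi_{k-1}|\le\sqrt2\,s$, so $\|e\|\le n^2s$.

Start from $e=v_{n-2}+v_{n-1}$. As long as $0\le\phi_1\le\dots\le\phi_{n-1}$, all values of $g$ are non-negative. Since $\langle x_i,x_k\rangle\le0$ for $i\ne k$, the unique best partner of a maximizer $x_k$ is $0$. Call this a step of level $k$. For $k\ge2$ it replaces $\phi_{k-1}$ and $\phi_k$ by their mean. For $k=1$ it sets $\phi_1=0$. Both operations preserve the ordering.

When level $k$ is selected, $\phi_i-\phi_{i-1}\le\Lambda^{i-k}\phi_k$ for all $i<k$. Summing gives
$$\phi_{k-1}\le2^{-(L+1)}\phi_k . \tag{4}$$

We claim the following for $k\ge2$. If $\phi_{k-1}=\phi_k>0$ and the next step of level at least $k$ has level exactly $k$, then at least $L^{k-2}$ steps precede it.

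For $k=2$ this follows from (4). For $k\ge3$, the value $\phi_k$ is constant during the wait, so $\phi_{k-1}$ must shrink by a factor $2^{L+1}$. Only steps of level $k-1$ change it, and each leaves at least half. Hence there are at least $L+1$ such steps. Each produces $\phi_{k-2}=\phi_{k-1}>0$, so by induction each of the $L$ intervals between them contains at least $L^{k-3}$ steps. This proves the claim.

The first $(j+1)L^{n-3}$ steps thus include at most $j$ of level $n-1$. After them, $\phi_{n-1}\ge2^{-j}$ and $\phi_{n-2}>0$, whereas initially $\|e\|^2=2$. ■

### 3.4 A Slow Example for Maximum-Gain Selection

To hide a direction from MG we use a *twin*, a pair of nearly coincident points. Its slope can be large while neither point is an attractive partner for any other point.

There is an obstacle. After a step on the twin, MG must reuse one of its points. In general this leaves an error that soon leads MG back. We choose the geometry so that the step leaving the twin cancels that error, and so that the following steps remove the twin from the cache.

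Let $h=\lfloor(n-\max\{r,3\})/2\rfloor\ge1$ and $m=n-2h\ge\max\{r,3\}$. The construction has parameters $\gamma$ and $K$ and an integer $L\ge1$. Put
$$\Lambda=K^{2L+6},\qquad\delta_k=\Lambda^{-k}.$$
In this subsection, $O(\cdot)$ hides a factor bounded by a fixed power of $n$, and $c$ denotes the reciprocal of such a factor. These factors do not depend on $\gamma$, $K$, $L$ or the level $k$. We first choose $1/\gamma$, and then $K$, as sufficiently large fixed powers of $n$. In particular, terms $O(\Lambda^{-1/2})$ are smaller than $\gamma^5$.

**The base.** Let $\epsilon_0,\dots,\epsilon_m$ be orthonormal. Obtain $z_1,\dots,z_m$ by subtracting the centroid from the points $\epsilon_i+(i/m)\epsilon_0$. Let $X_0$ be this set and $B$ its span.

Each $v\in B$ has a unique representation $v=\sum_i t_iz_i$ with $\sum_i t_i=0$. We call the $t_i$ its *coefficients*. From $\sum_i t_i^2\le\|v\|^2=\sum_i t_i\langle v,z_i\rangle$ we get
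$$\max_i|t_i|\le\|v\|\le\sqrt m\,\max_i|\langle v,z_i\rangle| . \tag{5}$$

The edges $z_i-z_j$ have squared lengths in $[2,3]$. Any two of them have an inner product of absolute value at least $m^{-2}$. Let $e_B$ be the projection of $e$ onto $B$, and let $\phi_0(e)$ be the least distance from $e_B$ to a line spanned by an edge. Then
$$\phi_0(e)\ge\frac{\|e_B\|}{3m^2}\qquad\text{whenever }e_B\text{ is orthogonal to an edge}. \tag{6}$$
A step within the base leaves $\|e_B\|$ at least as large as the previous value of $\phi_0$. By (6), it divides $\phi_0$ by at most $3m^2$.

For $i\ge2$ put
$$\pi_i=\langle z_1,z_1-z_i\rangle=1+\frac{(m-1)(i-1)}{2m^2}.$$
Let $\zeta$ be the unit vector in the direction of
$$\sum_{i\ge3}\big(\pi_2(z_i-z_1)-\pi_i(z_2-z_1)\big).$$
It is orthogonal to $z_1$. Before normalization, its coefficients are $\sum_{i\ge3}(\pi_i-\pi_2)$, $-\sum_{i\ge3}\pi_i$, and $\pi_2,\dots,\pi_2$. So all coefficients of $\zeta$ have absolute value at least $c$.

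**The twins.** Let $u_1,v_1,\dots,u_h,v_h$ be orthonormal and orthogonal to $B$, and let $v_0=0$. For $k=1,\dots,h$ define
$$
\begin{aligned}
a_k&=10u_k+\frac1{100n}\sum_{x\in X_{k-1}}x, & q_k&=a_k-z_1,\\
\zeta_k&=\gamma^3\zeta+\gamma^4v_{k-1}+\theta_kz_1, & d_k&=v_k+\gamma^2q_k+\zeta_k,\\
b_k&=a_k+\delta_kd_k, & X_k&=X_{k-1}\cup\{a_k,b_k\},
\end{aligned}
$$
where $\theta_k$ is chosen so that $\zeta_k\perp q_k$.

The base points sum to zero. Induction on $k$ therefore shows that $a_k$ and $b_k$ lie within $0.2$ of $10u_k$, and within $O(1/\Lambda)$ of the span of the $u_i$. In this induction, $\langle\zeta,q_k\rangle$ and $\langle v_{k-1},q_k\rangle$ are $O(1/\Lambda)$, while $\langle z_1,q_k\rangle\le-1/2$. So $\theta_k$ exists, $\theta_k=O(1/\Lambda)$, and $1\le\|d_k\|\le2$. The distances are as follows.

| Pair | Distance |
|---|---|
| two base points | between $\sqrt2$ and $2$ |
| a base point and a twin point | between $9.8$ and $10.3$ |
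| points of different twins | between $13.7$ and $14.6$ |
| $a_k$ and $b_k$ | between $\delta_k$ and $2\delta_k$ |

We have $U(X_k)=B\oplus\operatorname{span}\{u_i,v_i:1\le i\le k\}$, so $X_k$ is affinely independent. Let $P_k$ be the projection onto this space.

If $|g|\le W$ on $X_k$, then (5) and the definitions give, for $1\le i\le k$,
$$\|e_B\|=O(W),\qquad|\langle e,u_i\rangle|\le W,\qquad|\langle e,v_i\rangle|\le O(W)+2\max_{j\le i}|\langle e,d_j\rangle| . \tag{7}$$
For the last bound, iterate $|\langle e,v_i\rangle|\le|\langle e,d_i\rangle|+O(W)+\gamma^4|\langle e,v_{i-1}\rangle|$.

If all slopes are at most $s$, then $|\langle e,d_j\rangle|\le2s$. We may also take $W=15s$, because $g$ has mean zero on the base. Hence $\|e\|=O(s)$, and
$$X_h\text{ has greedy constant at least }c\text{ and aspect ratio at most }15\Lambda^h. \tag{8}$$

**Amplitudes.** For $k\ge1$ put
$$\phi_k=|\langle e,v_k\rangle|,\qquad M_k=\frac{|\langle e,u_k\rangle|/\delta_k+\|P_ke\|}{\phi_k},$$
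with $M_k=\infty$ if $\phi_k=0$. Put $M_0=1$. The number $\phi_k$ is the error hidden in twin $k$, and a small $M_k$ means that it is well hidden. A state is *$k$-loaded* if its cache lies in the base, $\phi_{k-1}\ge\phi_k/K$, and $M_{k-1}\le K$.

We first show that twin $k$ is not used until the problem on $X_{k-1}$ has been solved very accurately.

**Lemma 9** *Consider a run of MG$_r^+$ on $X_k$ that starts with its cache in the base and with $M_k\le M$. Scale the initial error so that $\langle e,v_k\rangle=1$. The run eventually uses $a_k$ or $b_k$. Immediately before the first such step, $e=v_k+\xi$, where*
$$\|\xi\|=O(M/\Lambda),\qquad|\langle\xi,x\rangle|=O(M\delta_k)\quad\text{for all }x\in X_{k-1}\cup\{u_k\}. \tag{9}$$

**Proof** Until the twin is used, the components of $e$ along $u_k$ and $v_k$ are constant. Since $e\to0$ by (2), the twin is eventually used. Consider the state just before this, and let $o\in\{a_k,b_k\}$ belong to the selected pair. Put $V=10M\delta_k$ and $W=\max_{X_{k-1}}|g|$. Because $\|e\|$ has not increased,
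$$\Big|g(o)-\frac1{100n}\sum_{x\in X_{k-1}}g(x)\Big|\le10|\langle e,u_k\rangle|+2\delta_k\|e\|\le V. \tag{10}$$
We show that $W=O(V)$. The selected pair meets the row set $R$, which leaves two cases.

*The pair is $\{p,o\}$ with $p\in R\cap X_{k-1}$.* Its slope $s$ is maximal in row $p$. Some base point $z$ has $g(z)g(p)\le0$, and the table gives $\|p-z\|\le0.8\|p-o\|$. Hence
$$|g(p)|\le s\|p-z\|\le0.8\big(|g(p)|+|g(o)|\big).$$
Thus $|g(p)|\le4|g(o)|$ and $s\le5|g(o)|/9.8$. Maximality in row $p$ now gives $W\le|g(p)|+14.6s\le12|g(o)|$. By (10), $W\le12V+0.12W$, so $W\le14V$.

*A twin point of the pair, say $o$, lies in $R$.* It is not cached, so it is extreme for $g$. By symmetry, let it be a maximizer. Then $g(o)\ge0$, and (10) gives $g(o)\le V+g(o)/100$. So $g\le2V$ everywhere. Also by (10), $\sum_{X_{k-1}}g\ge-100nV$. Hence $W\le102nV$.

This proves the second part of (9). For the first part, apply (7) to $X_{k-1}$, using $|\langle e,d_j\rangle|\le2W/\delta_j\le2W/\delta_{k-1}$ for $j<k$. ■

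Next we show that a visit to twin $k$ restarts the level below and hides the twin again.

**Lemma 10** *In the situation of Lemma 9, let $M\le\Lambda^{1/2}$. After using twin $k$, the run reaches a $k$-loaded state with $M_k\le KM$. Up to and including that state, $\phi_k$ is at least $1/K$ times its initial value.*

**Proof** Call a vector *small* if it satisfies (9). Every vector of norm $O(M\delta_k)$ is small. We follow the run through four stages, writing $\xi$ for a small vector that may change between them.

*Entering the twin.* The first step that uses the twin is either $\{a_k,b_k\}$ or a pair with one point in $X_{k-1}$. In the second case its length is $O(M\delta_k)$, by (9) and (10). Afterwards $e=v_k+\xi$ still holds, and a point of the twin is cached.

*The step on the twin.* At $e=v_k+\xi$, the pair $\{a_k,b_k\}$ has slope at least $1/2-O(\Lambda^{-1/2})$. Every other pair of $X_k$ has slope $O(\Lambda^{-1/2})$. So in either case $\{a_k,b_k\}$ is now selected, and
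$$e=v_k-td_k+\xi,\qquad t=\|d_k\|^{-2}+O(\Lambda^{-1/2}).$$
Since $\|d_k\|^2=1+\gamma^4\|q_k\|^2+\|\zeta_k\|^2$, we have $\gamma^4\le1-t\le200\gamma^4$.

*Leaving the twin.* Now $e=-\gamma^2(q_k+O(\gamma))$, and $\{a_k,z_1\}$ is a candidate. The vector $q_k$ is within $15^\circ$ of $u_k$. Apart from $\{a_k,z_1\}$ and $\{b_k,z_1\}$, every pair spans a line whose angle with $q_k$ is bounded below by an absolute constant:

- Pairs within $X_{k-1}$ are orthogonal to $u_k$.
- Pairs joining twin $k$ to another twin make an angle of more than $40^\circ$ with $u_k$.
- The direction $d_k$ is close to $v_k$.
- For $j\ne1$, the vector $a_k-z_j$ has the same $u_k$-component as $q_k$ and differs from it by at least $\sqrt2$. Replacing $a_k$ by $b_k$ changes it by at most $2\delta_k$.

So one of the two exceptional pairs is selected. Their projections differ by $O(\delta_k)$ in operator norm. The vectors $v_k$ and $\zeta_k$ are orthogonal to $q_k$, and $\langle\xi,q_k\rangle=O(M\delta_k)$ by (9). The step therefore removes the term along $q_k$ up to a vector of norm $O(M\delta_k)$, leaving
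$$e=(1-t)v_k-t\zeta_k+\xi . \tag{11}$$

*Clearing the cache.* In state (11) we have $e_B=-\gamma^3\zeta+O(\gamma^4)$ and $e-e_B=O(\gamma^4)$, and $z_1$ is cached. We claim that only base pairs are selected until every base point has been used again.

Base steps leave $e-e_B$ unchanged and keep a base point cached. While some base point is unused, its coefficient in $e_B$ is unchanged. By (5),
$$G:=\max_{X_0}|g|\ge c\gamma^3 .$$
A cached base point has a partner in the base with slope at least $G/4$. On all twin points $g=O(\gamma^4)$, so pairs joining the base to a twin have slope at most $G/9+O(\gamma^4)$. Pairs of two twin points have slope $O(\gamma^4)$; for $\{a_i,b_i\}$ this uses $\|e_B\|=O(\gamma^3)$ and that the $B$-component of $d_i$ is $O(\gamma^2)$. This proves the claim.

Each of these steps decreases $\|e_B\|^2$ by at least $G^2/16$, so the stage ends. Since $m\ge r$, the cache then lies in the base.

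It remains to check the amplitudes. The last stage changes only $e_B$, so (11) gives
$$\gamma^4/2\le\phi_k\le1,\qquad|\langle e,u_k\rangle|=O(M\delta_k),\qquad\|e\|\le2 .$$
Thus $M_k=O(M\gamma^{-4})$. Before the step on the twin, $\phi_k$ was close to 1, and from that step on it was at least $\gamma^4/2$.

If $k\ge2$, then (11) gives $\phi_{k-1}\ge\gamma^4/2$. By (7) and (9), $|\langle e,u_{k-1}\rangle|=O(M\delta_k)\le\delta_{k-1}$. Hence $M_{k-1}=O(\gamma^{-4})$.

If $k=1$, note that the last stage has at least two steps, because $m\ge3$. Before its final step, $e_B$ is orthogonal to an edge and has norm at least $c\gamma^3$. By (6), the stage ends with $\phi_0\ge c\gamma^3$, for a smaller $c$.

All assertions now follow from the choice of $K$. ■

**Lemma 11** *A run of MG$_r^+$ on $X_k$ that starts in a $k$-loaded state with $M_k\le\Lambda^{1/2}$ does not use twin $k$ in its first $L^k$ steps.*

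**Proof** Let $\phi$ be the initial value of $\phi_{k-1}$. By Lemma 9, immediately before twin $k$ is used,
$$\phi_{k-1}\le K\Lambda^{-1/2}\phi_k=K^{-L-2}\phi_k\le K^{-L-1}\phi .$$
Until then we have a run on $X_{k-1}$. It suffices to show that every such run keeps $\phi_{k-1}\ge K^{-L}\phi$ during its first $L^k$ steps.

For $k=1$, each step divides $\phi_0$ by at most $3m^2\le K$.

For $k\ge2$, the run starts with $M_{k-1}\le K$. Apply Lemma 10 at level $k-1$, $L$ times in succession. This is possible because $K^{L+1}\le\Lambda^{1/2}$. Each application ends in a $(k-1)$-loaded state. By induction, that state is followed by at least $L^{k-1}$ steps that avoid twin $k-1$. Altogether this accounts for at least $L^k$ steps, throughout which $\phi_{k-1}\ge K^{-L}\phi$. ■

**Proof of Theorem 1(ii)** For LIBSVM-2.8, combine Lemmas 5 and 8, with $L$ as large as the bound $\Delta$ permits. Then $L=\Theta_n(\log\Delta)$.

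For MG$_r^+$, use $X_h$ with a cache of $r$ base points and previous working set $\{z_1,z_2\}$. If $h\ge2$, start from $e=2v_h+v_{h-1}$. If $h=1$, start from $2v_1$ plus a unit vector of $B$ orthogonal to $z_1-z_2$. This state is $h$-loaded, with $M_h\le K$ and $\|e\|^2=5$.

Apply Lemmas 11 and 10 alternately. For $0\le j\le L$, they give $\phi_h\ge2K^{-j}$ during the first $(j+1)L^h$ steps. Hence
$$\text{after }(j+1)L^h\text{ steps, at least a fraction }\tfrac45K^{-2j}\text{ of the gap remains}. \tag{12}$$
For $K^{-2L}\le\varepsilon\le1/2$, the run therefore needs $\Omega_n(L^h\log(1/\varepsilon))$ steps. Take the largest $L$ with $15K^{(2L+6)h}\le\Delta$. Then $L=\Theta_n(\log\Delta)$, and (8) and Lemma 5 complete the proof. ■

**Proof of Theorem 2** Here $h\ge\lfloor n/4\rfloor$. Take $L=2$ and $j=0$ in (12). Since $K=n^{O(1)}$, (8) gives $\log\Delta=O(n\log n)$ and a greedy constant of at least $n^{-O(1)}$. Lemma 5 supplies the Gaussian kernel problem. ■

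## 4. Conclusion

Near a non-degenerate optimum with affinely independent free support vectors, searching only cached rows costs a power of $\log\Delta$ when the number of free variables and the greedy constant are fixed. We have determined that power for every number of searched rows. For MG it is at most half the power for LIBSVM-2.8, and searching the rows of both rules does not reduce it. As the number of variables grows, even a search through half of all rows can be exponentially slower than the greedy policy.

These are worst-case statements about iteration counts. The constants in the upper bounds grow quickly with $n$, and the slow examples contain extremely close pairs of points, so the results do not predict run times on typical data. We have not shown that the slow states are reached from $\alpha=0$, or that the lower bound for MG persists for arbitrarily small $\varepsilon$. Whether the upper bounds extend to the phase in which steps are clipped also remains open.
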